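# Locating Ridges and Pointed Corners of Unknown Shape in Noisy 3-D Images

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pointed corner of an edge surface has a vertex, a ridge has a direction, and a surface of revolution has an axis. We determine how accurately such a feature can be located when the cross-section of the surface is unknown. The data are $N$ intensities with Gaussian noise, observed at uniformly random or jittered design points. The image is piecewise constant, has the corresponding symmetry exactly, and identifies the feature. For cross-sections with boundaries of Hölder smoothness $\beta\ge1$, the minimax rate in probability is $N^{-(2\beta+1)/(2\beta+2)}$. In particular, the vertex of a convex cone can be located at the rate $N^{-5/6}$, although its surface can only be estimated at the rate $N^{-2/3}$. One procedure attains these rates over any bounded range of $\beta$, without knowing $\beta$ and without logarithmic loss. It also gives confidence sets of the same size whose finite-sample coverage requires no smoothness. More generally, it turns a denoiser with squared error $r\ge(\log N)^2/N$ into a feature estimator with error of order $\sqrt{r/N}$. We extend the results to higher dimensions and, for known $\beta\ge3/2$, to two thick regions with separated Lipschitz intensities.

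*Key Words:* adaptive estimation, cones, confidence sets, edge structure, index models, jump regression analysis, minimax rate, semiparametric estimation.

## 1 Introduction

Mukherjee and Qiu (2011) argued that ridges and pointed corners carry much of the information in a three-dimensional (3-D) image. Their denoising procedure estimates the direction of a ridge by fitting two half-planes, and the vertex of a corner by fitting a circular cone. They noted that real edge surfaces also contain pyramids and elliptically pointed parts, and they left more complicated structures for future work. Their theorems concern the edge set and the intensities, and do not give the accuracy of a fitted vertex or direction. This paper asks how accurately such a feature can be located when its shape is not specified at all.

The literature suggests two possible answers. When a discontinuity is known up to finitely many parameters, the typical rate is $N^{-1}$ (Ibragimov and Has'minskii 1981). When the cross-section is an unknown curve of smoothness $\beta$, the curve itself can only be estimated at the rate $N^{-\beta/(\beta+1)}$ (Korostelev and Tsybakov 1993, Mammen and Tsybakov 1995). Semiparametric methods for index directions (e.g., Powell et al. 1989, Hristache et al. 2001) and for axes of symmetry (Bissantz et al. 2010) give the rate $N^{-1/2}$, but they do not exploit the jump.

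We show that the correct rate is the geometric mean of the first two.

| Cross-section | Rate for the edge surface | Rate for the vertex, direction or axis |
|---|---|---|
| Lipschitz | $N^{-1/2}$ | $N^{-3/4}$ |
| convex, or $C^2$ | $N^{-2/3}$ | $N^{-5/6}$ |
| $C^\beta$, $\beta\ge 1$ | $N^{-\beta/(\beta+1)}$ | $N^{-(2\beta+1)/(2\beta+2)}$ |

These rates hold for piecewise constant images that are exactly symmetric and identify the feature, under a randomized design. Our procedure rests on a linear estimating equation that is exactly unbiased, however poor the preliminary denoising may be. The quality of the denoiser affects only its precision. This is why adaptation is free, and why honest confidence sets can adapt, in contrast with pointwise nonparametric inference (Low 1997).

The closest earlier results concern the area of a region and other linear functionals of a boundary. These can be estimated with the same exponent (Korostelev and Tsybakov 1993, Gayraud 1997, Reiß and Selk 2017), and the idea of refining a preliminary estimate inside a thin band comes from that work. A vertex, however, satisfies infinitely many moment equations, so lower bounds for a single functional do not apply to it. Our lower bound shows that a displacement of the whole surface can be hidden by a random cross-section, although no single change of cross-section imitates it.

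Several other ingredients are classical. Products of image gradients are used for orientation and corner finding by Bigün and Granlund (1987) and Förstner and Gülch (1987), and for ridge directions by Mukherjee and Qiu (2011). Describing surfaces by tangent vector fields is standard in geometric modeling (Pottmann and Randrup 1998). We also use sample splitting (Bickel 1982), confidence sets of the type of Anderson and Rubin (1949), and the commutator of Friedrichs (1944).

Section 2 describes the model and the procedure. Section 3 states the theorems, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Edge features of unknown shape

Let $\Omega=[-1/2,1/2]^d$ with $d\ge3$. The main case is $d=3$. We observe

$$\xi_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,N=3n, \tag{1}$$

where $f:\Omega\to[0,1]$ is measurable. The errors are i.i.d. $N(0,\sigma^2)$, independent of the design, with $\sigma>0$ known.

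The design points are independent and form three groups of size $n$. Within each group, the average of their distributions is uniform on $\Omega$. Thus the points may be i.i.d. uniform, or each group may be a jittered grid with one uniform point in each voxel.

An edge feature is described by the directions along which the image does not change. Let $V_k^l$, for $0\le k\le p$ and $1\le l\le q$, be known smooth vector fields. For $\theta,\eta\in\mathbb R^p$, define

$$U_\eta^l=\sum_{k=1}^p\eta_kV_k^l,\qquad V_\theta^l=V_0^l+U_\theta^l .$$

We call $f$ *$\theta$-invariant* if $V_\theta^l\cdot\nabla f=0$ for every $l$, as distributions on the interior of $\Omega$. The unknown $\theta$ belongs to a known subset $\Theta$ of the unit ball.

In each of the following examples, every image $f=F\circ\pi_\theta$ is $\theta$-invariant. The function $F$ is the *cross-section*, and its edges have dimension $m=d-q-1\ge1$. In 3-D, $m=q=1$.

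**(C) Pointed corners.** Here $\theta$ is the vertex, $V_\theta(x)=x-\theta$, and $\pi_\theta(x)=(x-\theta)/|x-\theta|_\infty$. The cross-section is defined on the faces of the cube $[-1,1]^d$.

**(R) Ridges.** Write $x=(x',x'')\in\mathbb R^{m+1}\times\mathbb R^q$. Let $c_\theta:\mathbb R^q\to\mathbb R^{m+1}$ be a polynomial of a fixed maximal degree, with $c_\theta(0)=0$ and coefficients $\theta$. Put $V^l_\theta=(\partial_lc_\theta(x''),e_l)$ and $\pi_\theta(x)=x'-c_\theta(x'')$. Degree one gives straight ridges and, in higher dimensions, multi-index models with a discontinuous link. Higher degrees give curved ridges.

**(S) Surfaces of revolution.** Let $d=3$ and $V_\theta(x)=w\times x+v$, where $w=(\theta_1,\theta_2,1)$, $v=(\theta_3,\theta_4,\theta_5)$ and $w\cdot v=0$. The axis is the zero set of $V_\theta$. The map $\pi_\theta$ records the distance to the axis and the height $w\cdot x/|w|$.

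In these examples, $\Theta$ consists of all the stated parameters with $|\theta|\le1$.

### 2.2 An exactly unbiased estimating equation

From the first group of observations, compute a *pilot* $(g,\tilde\theta)$, where $\tilde\theta\in\Theta$ and $g:\Omega\to[0,1]$ is $\tilde\theta$-invariant. Any denoiser provides a pilot. One replaces its output by an invariant image that is nearest in $L^2$, up to $1/N$. This at most doubles the $L^2$ error and adds $1/N$.

Let $B=\{|x|<1/4\}$. Fix a smooth function $0\le\chi\le1$ that equals one on $B$ and vanishes for $|x|\ge1/3$. Fix a smooth even probability density $\varphi$ supported in the unit ball, and put $\varphi_\rho=\rho^{-d}\varphi(\cdot/\rho)$ for $\rho\le1/32$. For a vector field $W$, define a smoothed derivative and its adjoint by

$$D[W]u=\varphi_\rho*(W\cdot\nabla u),\qquad D[W]^*u=-\operatorname{div}\{W\,(\varphi_\rho*u)\}.$$

The pilot determines a vector function $z$ and a $p\times p$ matrix function $Z$:

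$$z_j=\sum_lD[V^l_{\tilde\theta}]^*\big(\chi\,D[V_j^l]g\big),\qquad Z_{jk}=\sum_lD[V^l_k]^*\big(\chi\,D[V_j^l]g\big).$$

Put $b=\int fz$ and $A=\int fZ$. If $f$ is $\theta$-invariant, then $D[V_\theta^l]f=0$ on the support of $\chi$. Therefore

$$b+A(\theta-\tilde\theta)=0 \tag{2}$$

for every pilot and every bandwidth $\rho$.

For $\nu=2,3$, let $\hat b_\nu$ and $\hat A_\nu$ be the averages of $\xi_iz(X_i)$ and $\xi_iZ(X_i)$ over group $\nu$. Given the pilot, they are unbiased for $b$ and $A$.

### 2.3 Selection of the bandwidth

Write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the corresponding $L^2$ norm, and $\lambda(\cdot)$ for the smallest singular value. Define

$$s(\eta)=\|z\|+\|Z\|\,|\eta| .$$

Consider the dyadic bandwidths $\rho\in[1/N,1/32]$, where $N\ge32$. Call $\rho$ *admissible* if

$$\lambda(\hat A_2)>0\quad\text{and}\quad\lambda(\hat A_2)\ge\|Z\|\,n^{-1/2}\log N.$$

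Among the admissible bandwidths, choose one that minimizes

$$s(\hat A_2^{-1}\hat b_2)\,/\,\lambda(\hat A_2). \tag{3}$$

If none is admissible, take $\rho=1/32$.

### 2.4 Proposed procedure

1. Compute the pilot from group 1.
2. Select $\rho$ from group 2 by (3).
3. From group 3, compute $\hat\theta=\tilde\theta-\hat A_3^{-1}\hat b_3$. If $\hat A_3$ is singular, put $\hat\theta=\tilde\theta$.
4. For $\alpha\in(0,1)$, report the confidence set

$$\mathcal C=\Big\{\vartheta\in\mathbb R^p:\ |\hat b_3+\hat A_3(\vartheta-\tilde\theta)|\le\sqrt{\tfrac{1+\sigma^2}{\alpha n}}\;s(\vartheta-\tilde\theta)\Big\}.$$

Steps 2–4 use only kernel smoothing and $p\times p$ linear algebra. They involve no edge detection.

## 3 Some Statistical Properties

The first theorem applies to any family of vector fields and any pilot. Fix $L\ge1$ and $0<\kappa\le1/32$, and consider two conditions.

**(A1)** The total variation of $f$ on the interior of $\Omega$ is at most $L$.

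**(A2)** $\sum_l\int\chi\,(D[U^l_\eta]f)^2\ge\kappa|\eta|^2/\rho$ for all $\eta\in\mathbb R^p$ and $0<\rho\le\kappa$.

Condition (A2) says that the jumps of $f$ determine $\theta$.

**Theorem 3.1.** *Let $f$ be $\theta$-invariant with $\theta\in\Theta$, and condition on the pilot.*

*(i) With no further assumption on $f$ or the pilot, $P(\theta\in\mathcal C)\ge1-\alpha$.*

*(ii) Assume (A1) and (A2). There are constants $C,r_0>0$, depending only on $L,\kappa,\sigma,\alpha,\chi,\varphi$ and the vector fields, with the following property. If $\|g-f\|^2\le r$ and $(\log N)^2/N\le r\le r_0$, then for all $t>0$,*

$$P\Big(\sup_{\vartheta\in\mathcal C\cup\{\hat\theta\}}|\vartheta-\theta|>t\sqrt{r/N}\Big)\le\frac C{t^2}+\frac C{\log N}.$$

The procedure does not use $r$, $L$ or $\kappa$.

We now fix one of the examples (C), (R), (S), and take $L$ to be an integer. For $\beta\ge1$, a *basic set* in $\mathbb R^{m+1}$ is the subgraph, in some orthonormal coordinates, of a function on $\mathbb R^m$ with Hölder $C^\beta$ norm at most $L$. For integer $\beta$, this means that the derivatives of order $\beta-1$ are Lipschitz. When $\beta\le2$, every convex set also counts as basic.

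We allow all cross-sections

$$F=\Psi(1_{G_1},\dots,1_{G_L}),$$

where the $G_j$ are basic sets and $\Psi:\{0,1\}^L\to[0,1]$ is arbitrary. In (C), this form is required on each face. The intensities are unknown, and edges may cross or meet. Pyramids and elliptic cones are included.

Let $\mathcal F_\beta$ be the set of all such pairs $(f,\theta)=(F\circ\pi_\theta,\theta)$ that satisfy

$$\max_l\ \sup_\zeta\Big|\int f\operatorname{div}(\zeta U^l_\eta)\Big|\ge\kappa|\eta|\qquad\text{for all }\eta\in\mathbb R^p. \tag{4}$$

Here $\zeta$ ranges over functions compactly supported in $B$ with $C^2$ norm at most one. The left side is a seminorm in $\eta$. Hence (4) holds for some $\kappa>0$ unless the image in $B$ has a further symmetry $U_\eta$ with $\eta\neq0$. For example, it excludes a plane regarded as a cone, whose vertex is not identifiable.

Define

$$r_N(\beta)=N^{-\beta/(\beta+m)},\qquad \psi_N(\beta)=\sqrt{r_N(\beta)/N}=N^{-(2\beta+m)/(2\beta+2m)} .$$

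As the pilot we use complexity-penalized least squares (Barron 1991). Fix $\bar\beta\ge1$, and let $\beta_1,\dots,\beta_J$ be the points of $1+\mathbb Z/\lceil\log N\rceil$ in $[1,\bar\beta]$. Let $\mathcal N_j$ be a smallest subset of $\bigcup_{\beta_j\le\beta\le\bar\beta}\mathcal F_\beta$ that approximates every image in this union within squared $L^2$ distance $r_N(\beta_j)$. The pilot minimizes

$$\frac1{12\sigma^2}\sum_{i\in\text{group 1}}\{\xi_i-g(X_i)\}^2+\log(J|\mathcal N_j|) \tag{5}$$

over $j$ and $(g,\tilde\theta)\in\mathcal N_j$.

**Theorem 3.2.** *With the pilot (5), there is a constant $C$ such that, for all $\beta\in[1,\bar\beta]$ and $t>0$,*

$$\sup_{(f,\theta)\in\mathcal F_\beta}P\Big(\sup_{\vartheta\in\mathcal C\cup\{\hat\theta\}}|\vartheta-\theta|>t\,\psi_N(\beta)\Big)\le\frac Ct+\frac C{\log N}.$$

**Theorem 3.3.** *Fix $\beta\ge1$, and let $L$ be sufficiently large and $\kappa$ sufficiently small. There is $c>0$ such that, for all large $N$,*

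$$\inf_{\check\theta}\ \sup_{(f,\theta)\in\mathcal F_\beta}P\big(|\check\theta-\theta|\ge c\,\psi_N(\beta)\big)\ge\frac13,$$

*where the infimum is over all estimators. This remains true for images with values in $\{0,1\}$. For $\beta=2$, it remains true when the cross-section is the indicator of a convex set.*

Thus $\psi_N(\beta)$ is the minimax rate in probability. It is faster than $N^{-1/2}$ in every dimension.

The last theorem allows intensities that vary within each region and do not share the symmetry of the edge surface.

**Theorem 3.4.** *Let $d=3$, and let $(u,\theta)\in\mathcal F_\beta$ with $u$ taking values in $\{0,1\}$. Suppose that $f=\mu_0(1-u)+\mu_1u$, where $\mu_0:\Omega\to[0,1/3]$ and $\mu_1:\Omega\to[2/3,1]$ are unknown $L$-Lipschitz functions. Suppose also that, for almost every $x$ with $|x|\le2/5$ and every $h\le1/10$,*

$$\operatorname{vol}\{y:|y-x|\le h,\ u(y)=u(x)\}\ge\kappa h^3. \tag{6}$$

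*For each $\alpha\in(0,1)$ there are an estimator $\check\theta$ and a constant $C$, both allowed to depend on $\beta,L,\kappa,\alpha$, such that for all large $N$, uniformly over these images,*

$$P\big(|\check\theta-\theta|>C\{\psi_N(\beta)+r_N(\beta)N^{-1/5}\}\big)\le\alpha .$$

For $\beta\ge3/2$, the second term is at most the first. The images in the proof of Theorem 3.3 satisfy (6) for small $\kappa$, so the rate is then optimal.

## 4 Concluding Remarks

An unknown cross-section makes an edge feature harder to locate than a parametric one, but the feature is still located much more accurately than the surface that defines it. The error is smaller by the factor $\sqrt{Nr_N}$, the square root of the effective number of parameters of the cross-section.

The randomness of the design cannot simply be dropped. On the fixed grid $M^{-1}\mathbb Z^3\cap\Omega$, consider the cone $\{x_3>0,\ x_1^2+x_2^2<3x_3^2\}$. The form $3k^2-i^2-j^2$ has no integer zero except the origin. Raising the vertex by $1/(4M^2)$ therefore changes no voxel value. On this grid the worst-case error is at least of order $M^{-2}\asymp N^{-2/3}$, even for a circular cone.

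Our results also require exact symmetry of the edge surface in the observation window. The pilot (5) is an exhaustive search, although Theorem 3.1 applies equally to any faster pilot. We have not determined the optimal rate in the setting of Theorem 3.4 for $\beta<3/2$, and we have not studied the procedure numerically.

## Appendix: Proofs

The constants $c,C>0$ may change from line to line. They do not depend on $N$, $\rho$, or the image.

### A.1 Proof of Theorem 3.1

**Lemma 1.** *Let $f$ be $\theta$-invariant and satisfy (A1) and (A2). There is $C_1\ge1$ such that, whenever $C_1\|g-f\|^2\le\rho\le\kappa$,*

$$\lambda(A)\ge c/\rho,\qquad \|Z\|\le C\rho^{-3/2},\qquad \|z\|\le C\rho^{-1/2},\qquad |\theta-\tilde\theta|\le C\rho .$$

*Proof.* Call an operator $Pw(x)=\int K(x,y)w(y)\,dy$ *local* if

- $K$ vanishes for $|x-y|>\rho$;
- $|K|\le C\rho^{-d}$ and $|\nabla_yK|\le C\rho^{-d-1}$;
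- the function $y\mapsto\int K(x,y)\,dx$ has gradient bounded by $C$.

Convolution with $\varphi_\rho$, denoted by $P_0$, is local.

Let $P$ be local and $W$ a smooth field. The operator $w\mapsto P(W\cdot\nabla w)$ annihilates constants and has a kernel of size $O(\rho^{-d-1})$. By (A1), translation by $v$ changes $f$ by at most $L|v|$ in $L^1$, away from $\partial\Omega$. Hence, on the support of $\chi$,

$$\|P(W\cdot\nabla f)\|_{L^1}\le C,\qquad |P(W\cdot\nabla f)|\le C/\rho,\qquad \|P(W\cdot\nabla(g-f))\|\le C\|g-f\|/\rho . \tag{7}$$

In particular, both $P(W\cdot\nabla f)$ and $P(W\cdot\nabla g)$ have $L^2$ norm $O(\rho^{-1/2})$ there. For the adjoint we have

$$\nabla P^*w(y)=\int\nabla_yK(x,y)\{w(x)-w(y)\}\,dx+w(y)\,\nabla_y\!\int K(x,y)\,dx .$$

It follows that $P^*$ is bounded on the Sobolev space $H^1$, uniformly in $\rho$, and that $\|\nabla P^*f\|\le C\rho^{-1/2}$ on the support of $\chi$.

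*Bounds on $Z$ and $A$.* The operator $D[W]^*$ has norm $O(1/\rho)$, so $\|Z\|\le C\rho^{-3/2}$. Next,

$$A_{jk}=\sum_l\int\chi\,(D[V_j^l]g)\,(D[V_k^l]f).$$

If $g$ is replaced by $f$, this matrix is at least $(\kappa/\rho)I$ by (A2). By (7), the replacement changes it by at most $C\|g-f\|\rho^{-3/2}\le CC_1^{-1/2}/\rho$. A large $C_1$ gives $\lambda(A)\ge\kappa/(2\rho)$.

*Bound on $z$.* Fix $j$ and $l$, and put $V=V^l_{\tilde\theta}$, $W=V_j^l$ and $T=V\cdot\nabla$. The corresponding summand of $z_j$ is

$$-(T+\operatorname{div}V)\,P_0\big\{\chi\,P_0(W\cdot\nabla g)\big\}.$$

The commutator $Q=TP_0-P_0T$ has kernel

$$\{V(x)-V(y)\}\cdot(\nabla\varphi_\rho)(x-y)+\operatorname{div}V(y)\,\varphi_\rho(x-y).$$

Its integral over $x$ is $\operatorname{div}V-\varphi_\rho*\operatorname{div}V$. Thus $Q$ is local, and so is $(\operatorname{div}V)P_0$.

Since $Tg=0$, we have $T(W\cdot\nabla g)=[V,W]\cdot\nabla g$, where $[V,W]$ is the Lie bracket. Writing $w=W\cdot\nabla g$, we obtain

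$$TP_0(\chi P_0w)=Q(\chi P_0w)+P_0\{(T\chi)P_0w\}+P_0(\chi Qw)+P_0\{\chi P_0([V,W]\cdot\nabla g)\}.$$

Hence $z_j$ is a sum of at most $5q$ terms of the form

$$\pm P_1\big\{\chi'P_2(W'\cdot\nabla g)\big\}. \tag{8}$$

Here $P_1$ and $P_2$ are local, $W'$ is smooth, and $\chi'$ is $\chi$ or $T\chi$. Each term has norm $O(\rho^{-1/2})$.

*Bound on $\theta-\tilde\theta$.* Up to sign, the integral of (8) against $f$ equals

$$\int\chi'\,(P_1^*f)\,P_2(W'\cdot\nabla f)\;-\;\int(g-f)\operatorname{div}\big\{W'P_2^*(\chi'P_1^*f)\big\}.$$

The first integral is $O(1)$ by (7). The second is $O(\|g-f\|\rho^{-1/2})=O(1)$ by the bounds on the adjoints. Thus $|b|\le C$, and (2) gives $|\theta-\tilde\theta|\le|b|/\lambda(A)\le C\rho$. ∎

*Proof of the theorem.* Put $\eta=\theta-\tilde\theta$ and $\tau=\log N$. By (2), independence, and the assumption on the design,

$$E|\hat b_\nu+\hat A_\nu\eta|^2\le\frac{(1+\sigma^2)s(\eta)^2}{n},\qquad E|\hat A_\nu-A|^2\le\frac{(1+\sigma^2)\|Z\|^2}{n} \tag{9}$$

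for each fixed $\rho$. Group 3 is independent of the selected bandwidth, so Markov's inequality proves (i).

For (ii), we may assume that $N$ is large. There are $O(\log N)$ bandwidths. By (9), outside an event of probability $C/\log N$, all of them satisfy

$$|\hat A_2-A|\le\frac{\tau\|Z\|}{4\sqrt n},\qquad |\hat b_2+\hat A_2\eta|\le\frac{\tau s(\eta)}{4\sqrt n}.$$

For an admissible bandwidth, these inequalities give

$$\tfrac34\lambda(\hat A_2)\le\lambda(A)\le\tfrac54\lambda(\hat A_2),\qquad \|Z\|\,|\hat A_2^{-1}\hat b_2+\eta|\le\tfrac14s(\eta).$$

Hence the criterion (3) is within a factor of two of $s(\eta)/\lambda(A)$.

Enlarge $C_1$ if necessary, put $r_0=\kappa/(2C_1)$, and consider the dyadic $\rho_*\in[C_1r,2C_1r)$. Since $\rho_*\ge C_1\tau^2/N$, Lemma 1 shows that $\rho_*$ is admissible. It also gives $s(\eta)/\lambda(A)\le C\sqrt{\rho_*}$ at this bandwidth. The selected bandwidth therefore satisfies

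$$s(\eta)/\lambda(A)\le C\sqrt r,\qquad \|Z\|/\sqrt n\le4\lambda(A)/(3\tau). \tag{10}$$

Let $t\ge1$. By (9) and (10), outside a further event of probability $C/\tau^2+C/t^2$, we have $\lambda(\hat A_3)\ge\lambda(A)/2$ and $|\hat b_3+\hat A_3\eta|\le t\,s(\eta)/\sqrt n$. Then $\hat\theta\in\mathcal C$, and every $\vartheta\in\mathcal C$ satisfies

$$\tfrac12\lambda(A)|\vartheta-\theta|\le|\hat A_3(\vartheta-\theta)|\le\frac{Ct\,s(\eta)}{\sqrt n}+\frac{C\|Z\|}{\sqrt n}\,|\vartheta-\theta| .$$

By (10), the last term can be absorbed into the left side. Hence $|\vartheta-\theta|\le Ct\sqrt{r/N}$, and rescaling $t$ proves (ii). ∎

### A.2 Proof of Theorem 3.2

**Lemma 2.** *Every image in $\mathcal F_\beta$ is locally constant outside a closed set $S$ whose $\rho$-neighborhood $S^\rho$ satisfies*

$$\operatorname{vol}\{y\in S^\rho\cap\Omega:|y-x|\le h\}\le C\rho h^{d-1}\qquad(x\in\Omega,\ \rho\le h). \tag{11}$$

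*Conditions (A1) and (A2) hold uniformly over the class, with other constants. Moreover, $\log|\mathcal N_j|\le CNr_N(\beta_j)$.*

*Proof.* The edges of $F$ lie in a bounded number of Lipschitz graphs with bounded constants. For a convex set, this follows by grouping boundary points according to their normals. In (C), we count the boundaries of the faces as edges. The inverse image of these edges under $\pi_\theta$ has the same property. To see this, work face by face in (C) and in narrow sectors around the axis in (S). This gives (11).

Since $|\nabla(\varphi_\rho*f)|\le C\rho^{-1}1_{S^\rho}$, condition (A1) follows.

For $\zeta$ as in (4),

$$\int\zeta\,D[U^l_\eta]f=-\int f\operatorname{div}\{(\varphi_\rho*\zeta)U^l_\eta\}=-\int f\operatorname{div}(\zeta U^l_\eta)+O(\rho|\eta|).$$

Thus, for small $\rho$ and some $l$, we have $\int_B|D[U^l_\eta]f|\ge\kappa|\eta|/2$. The integrand vanishes outside $S^\rho$, and $S^\rho\cap B$ has volume $O(\rho)$. The Cauchy–Schwarz inequality gives (A2).

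For the nets we use two standard bounds. A $C^\beta$ ball on a bounded cube in $\mathbb R^m$ has an $r$-net in the supremum norm of log-cardinality $O(r^{-m/\beta})$, uniformly for $\beta\in[1,\bar\beta]$ (Kolmogorov and Tikhomirov 1959). The convex subsets of a bounded cube in $\mathbb R^{m+1}$ have an $r$-net in the Hausdorff metric of log-cardinality $O(r^{-m/2})$ (Bronshtein 1976). In both cases, the corresponding symmetric differences have volume $O(r)$.

If $X$ is uniform on $\Omega$, then $\pi_\theta(X)$ has a bounded density. Hence these nets approximate $F\circ\pi_\theta$ within squared $L^2$ distance $O(r)$.

Finally, discretize $\Psi$, the coordinate systems and $\theta$ with mesh $N^{-2}$. This adds $O(\log N)$ to the log-cardinality. It moves $\pi_\theta(x)$ by $O(1/N)$, except within distance $1/N$ of the vertex in (C), and so adds $O(1/N)$ to the squared error. Taking $r=c\,r_N(\beta_j)$ gives the claim. The net can be moved into the class at the cost of doubling its radius. ∎

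*Proof of the theorem.* Let $\gamma=1/(12\sigma^2)$. Write the criterion (5) as $\gamma\,\mathrm{RSS}(g)+w_g$, so that $\sum_ge^{-w_g}\le1$. Integrating first over the noise and then over the design gives

$$E\exp\big[\gamma\{\mathrm{RSS}(f)-\mathrm{RSS}(g)\}\big]=\prod_iE\exp\big\{-\tfrac56\gamma\,(g-f)^2(X_i)\big\}\le e^{-cn\|g-f\|^2}. \tag{12}$$

By a union bound, the variable

$$Y=\max_g\big[\gamma\{\mathrm{RSS}(f)-\mathrm{RSS}(g)\}+cn\|g-f\|^2-w_g\big]$$

satisfies $P(Y>x)\le e^{-x}$, so $EY\le1$. If $\hat g$ minimizes (5), then for any candidate $g$,

$$cn\|\hat g-f\|^2\le Y+\gamma\{\mathrm{RSS}(g)-\mathrm{RSS}(f)\}+w_g .$$

Take expectations, and choose $g$ from the net with the largest $\beta_j\le\beta$. Since $r_N(\beta_j)\le Cr_N(\beta)$, Lemma 2 yields $E\|\hat g-f\|^2\le Cr_N(\beta)$.

It suffices to consider large $N$ and $1\le t\le\log N$. With probability at least $1-C/t$, the squared error of the pilot is at most $r=t\,r_N(\beta)$. Apply Theorem 3.1(ii) with this $r$, and with $\sqrt t$ in place of $t$. ∎

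### A.3 Proof of Theorem 3.3

*A random cross-section.* Let $\Gamma$ be the sphere of radius $1/32$ about a point $y_0$ of the cross-section space. Take $y_0$ to be the center of a face in (C), the origin in (R), and $(1/8,0)$ in (S). Put

$$h=N^{-1/(\beta+m)},\qquad a=c_0h^\beta,$$

with $c_0$ small. Let $\{y_k\}$ be a maximal $h$-separated subset of $\Gamma$. Let $0\le\omega\le1$ be smooth, equal to one for $|y|\le2$ and to zero for $|y|\ge3$. For independent $u_k$, uniform on $[-1,1]$, define

$$H_u(y)=|y-y_0|-\tfrac1{32}-a\sum_ku_k\,\omega\Big(\frac{y-y_k}h\Big),\qquad F_u=1\{H_u<0\}.$$

The bumps have bounded overlap. The perturbation therefore has supremum $O(a)$ and $C^\beta$ norm $O(c_0)$, and $H_u$ is 2-Lipschitz. By the implicit function theorem, $\{H_u<0\}$ is a Boolean combination of a bounded number of basic sets. When $\beta=2$, its boundary has positive curvature, so the set is convex.

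At $\theta=0$ and $u=0$, the edge surface is a circular cone, a circular cylinder or a torus. For no $\eta\ne0$ are all the fields $U_\eta^l$ tangent to it in $B$. Indeed, the normals of the cone span $\mathbb R^d$, those of a sphere span $\mathbb R^{m+1}$, and the torus admits only rotations about its own axis. So (4) holds with a positive constant, and it survives small $L^1$ perturbations of the image with half that constant.

Let $\theta^0=0$, and let $\theta^1\in\Theta$ have one nonzero coordinate, equal to $\delta=c_1\sqrt{a/N}$. In (S), take this coordinate to be $\theta_3$. For large $N$, all the pairs $(F_u\circ\pi_{\theta^j},\theta^j)$ belong to $\mathcal F_\beta$. Let $\mathbb P_j$ be the law of the data under $\theta^j$, averaged over $u$. We show that the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $1/3$ when $c_1$ is small.

*Size of the displacement.* Put

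$$\Delta(x)=|\pi_{\theta^1}(x)-\pi_0(x)|,\qquad \ell(x)=\big|\,|\pi_0(x)-y_0|-\tfrac1{32}\big| .$$

For all $t>0$,

$$\int_\Omega\Delta^2\,1\{\ell\le t\}\le C\delta^2t. \tag{13}$$

In (R) and (S), this follows from $\Delta\le C\delta$. In (C), we have $\Delta(x)\le C\delta/|x|_\infty$. For uniform $X$, the variables $|X|_\infty$ and $\pi_0(X)$ are independent, and $E|X|_\infty^{-2}<\infty$ because $d\ge3$. This gives (13) in that case too.

For a fixed $u$, the two images can differ at $x$ only if

$$|H_u(\pi_0(x))|\le2\Delta(x). \tag{14}$$

We pass from $\mathbb P_0$ to $\mathbb P_1$ in a bounded number of stages. Each stage switches the mean of some observations from $F_u(\pi_0(X_i))$ to $F_u(\pi_{\theta^1}(X_i))$.

*Points with $\Delta\le a$.* By (14), switching such a point has no effect unless $\ell\le Ca$. In that case its projection lies within $2h$ of some $y_k$, and we assign the point to one such $k$. Color the $y_k$ with a bounded number of colors so that points of the same color are more than $10h$ apart. At each stage, switch the observations assigned to one color.

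Fix a stage, and condition on the design and on the coefficients of the other colors. For each $k$ of the current color, let $I_k$ be the set of indices $i$ with

$$\ell(X_i)\le Ca\quad\text{and}\quad|\pi_0(X_i)-y_k|\le4h.$$

These sets are disjoint. Before and after the switch, $u_k$ affects only observations in $I_k$. Hence both conditional laws are products over the blocks $I_k$, with a common factor for the remaining observations.

At a point assigned to $k$, the value $H_u(\pi_0(X_i))$ is linear in $u_k$ with slope $-a$. By (14), the probability $t_k$, over $u_k$, that the switch changes some mean in $I_k$ satisfies

$$t_k\le\frac2a\sum_{i\in I_k}\Delta(X_i).$$

Let $p_k$ and $q_k$ be the densities of the block before and after the switch. Then $q_k-p_k=t_k(q'-p')$, where $p'$, $q'$ and $p_k$ are mixtures of the densities $\phi_v$ of $N(v,\sigma^2I)$ with $v\in\{0,1\}^{I_k}$.

The function $(x,y)\mapsto x^2/y$ is jointly convex, and $\int\phi_v^2/\phi_{v'}=e^{|v-v'|^2/\sigma^2}$. Therefore

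$$\int(\sqrt{q_k}-\sqrt{p_k})^2\le\int\frac{(q_k-p_k)^2}{p_k}\le2t_k^2\,e^{|I_k|/\sigma^2}\le\frac C{a^2}\,e^{C|I_k|}\sum_{i\in I_k}\Delta(X_i)^2 .$$

We have $E|I_k|\le CNah^m\le C$. By independence of the design points, $E(e^{C|I_k|}\mid X_i)\le C$.

Squared Hellinger distance is subadditive over products and jointly convex. Summing over $k$, averaging, and using (13), we find that the squared Hellinger distance for one stage is at most

$$\frac{CN}{a^2}\int_\Omega\Delta^2\,1\{\ell\le Ca\}\le\frac{CN\delta^2}a=Cc_1^2 .$$

*Points with $\Delta>a$.* Switch these last. By (14), a mean can change only if $\ell\le C\Delta$. By (13), the expected number of such points is at most

$$N\sum_{j\ge0}\operatorname{vol}\{\Delta>2^ja,\ \ell\le C2^{j+1}a\}\le CN\sum_{j\ge0}\frac{\delta^2}{2^ja}\le Cc_1^2 .$$

This also bounds the total variation distance for the last stage.

The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is therefore at most $C(c_1+c_1^2)\le1/3$. Under one of the two mixtures, any estimator errs by at least $\delta/2$ with probability at least $1/3$. Since $\delta$ is a constant multiple of $\psi_N(\beta)$, the theorem follows. ∎

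### A.4 Proof of Theorem 3.4

*Group 1: the regions.* Minimize the residual sum of squares over a smallest net, of squared radius $r_N(\beta)$, consisting of binary members of $\mathcal F_\beta$ and covering all of them. For binary $g$,

$$(\xi-u)^2-(\xi-g)^2=(g-u)(2\xi-1).$$

Given the design point, this variable is Gaussian, with mean between $-|g-u|$ and $-|g-u|/3$ and variance $4\sigma^2|g-u|$. Thus the final bound in (12) holds with $u$ in place of $f$. The argument following (12) gives $E\|g-u\|^2\le Cr_N(\beta)$ for the minimizer $g$.

Put $\rho=Kr_N(\beta)$, with $K$ so large that $C_1\|g-u\|^2\le\rho$ with probability at least $1-\alpha/2$. Condition on such a pilot. Lemma 1 applies to $u$, with $b=\int uz$ and $A=\int uZ$.

Let $\mathcal T$ be the set of points with $|x|\le2/5$ that lie within $2\rho$ of the edge set of $g$. The definition of $Z$ and the representation (8) show that

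$$|z|+\rho|Z|\le C\rho^{-1}1_{\mathcal T}. \tag{15}$$

*Group 2: the intensities.* Put $h=N^{-1/5}$ and $B_j(x)=\{y:|y-x|\le h,\ g(y)=j\}$. For $|x|\le2/5$, estimate $\mu_j(x)$ by

$$\hat\mu_j(x)=\frac1{n\operatorname{vol}B_j(x)}\sum_{i\in\text{group 2}}\xi_i\,1\{X_i\in B_j(x)\},$$

truncated to the known range of $\mu_j$. If the volume is zero, use any fixed value in that range.

Let $v(x)=h^{-3}\operatorname{vol}\{y:|y-x|\le h,\ g(y)\ne u(y)\}$. For $j=u(x)$ and almost every $x$,

$$E|\hat\mu_j(x)-\mu_j(x)|\le C\{N^{-1/5}+v(x)\}.$$

This is trivial if $v(x)>\kappa/2$. Otherwise, (6) gives $\operatorname{vol}B_j(x)\ge\kappa h^3/2$. The bias before truncation is then $O(h+v(x))$, and the standard deviation is $O\{(nh^3)^{-1/2}\}$.

*Group 3: the feature.* Replace $\xi_i$ by

$$\frac{\xi_i-\hat\mu_0(X_i)}{\hat\mu_1(X_i)-\hat\mu_0(X_i)},$$

and compute $\check\theta=\tilde\theta-\hat A_3^{-1}\hat b_3$ at the bandwidth $\rho$. The new responses have bounded second moments. Their regression function is $u+e$, where $|e(x)|\le3|\hat\mu_{u(x)}(x)-\mu_{u(x)}(x)|$.

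Put $R=\rho^{-1}\int_{\mathcal T}|e|$. By (11), applied to $g$, and Fubini's theorem,

$$\operatorname{vol}\mathcal T\le C\rho,\qquad\int_{\mathcal T}v\le Ch^{-3}\|g-u\|^2\rho h^2\le C\rho^2/h .$$

Since $\rho=O(N^{-1/2})$, it follows that $ER\le C(N^{-1/5}+\rho/h)\le CN^{-1/5}$.

Let $\eta=\theta-\tilde\theta$, so that $|\eta|\le C\rho$. By (15), the conditional biases of $\hat A_3$ and $\hat b_3+\hat A_3\eta$ are $O(R/\rho)$ and $O(R)$, respectively. Their standard deviations are $O(\rho^{-3/2}N^{-1/2})$ and $O(\rho^{-1/2}N^{-1/2})$, as in (9).

For large $N$, with probability at least $1-\alpha/2$, we therefore have $\lambda(\hat A_3)\ge c/\rho$ and

$$|\check\theta-\theta|\le C\rho\,\{N^{-1/5}+(N\rho)^{-1/2}\}.$$

This is the stated bound. ∎
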